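# A SHORT PROOF OF THE FUNCTIONAL LIMIT LAW FOR LARGE AND STANDARD INCREMENTS OF THE KAPLAN–MEIER PROCESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deheuvels and Einmahl (2000) found the limiting shape of the set of increment functions of the Kaplan–Meier empirical process. Their theorem holds inside an interval where the lifetime density is continuous and positive, the censoring distribution is continuous, and both distribution functions are below 1. It assumes $h_n\to0$, $nh_n/\log n\to\infty$ and $\log(1/h_n)/\log\log n\to c\in[0,\infty]$, with $h_n\downarrow$ and $nh_n\uparrow$ for the almost sure assertions. We give a short proof under the same assumptions. The sample is placed in a planar Poisson process, and the theorem is derived from one Laplace transform, Doob's inequality and the Borel–Cantelli lemmas. We use no strong approximation, no functional large deviation principle and no limit law for increments of the uniform empirical process.

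*AMS subject classifications.* Primary 60F15, 60F17; secondary 62G07, 62N01.

*Key words and phrases.* Random censorship, functional law of the iterated logarithm, Poisson process, density estimation.

## 1. Statistical motivation and main results

Let the lifetimes $X_i$ and the censoring times $Y_i$, $i\ge1$, form two independent i.i.d. sequences of nonnegative variables, with distribution functions $F$ and $G$. The value $Y_i=\infty$ is permitted. One observes $Z_i=\min(X_i,Y_i)$, whose distribution function is $H=1-(1-F)(1-G)$, and $\delta_i=\mathbb 1_{\{X_i\le Y_i\}}$. Arrange the first $n$ observations as $(Z_{i,n},\delta_{i,n})$ with $Z_{1,n}\le\dots\le Z_{n,n}$, ranking uncensored values first in case of ties. The estimator of Kaplan and Meier (1958) and the increment functions of its empirical process are

$$F_n(x)=1-\prod_{i:\,Z_{i,n}\le x}\Big(1-\frac{\delta_{i,n}}{n-i+1}\Big),\tag{1.1}$$

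$$\xi_n(h,x;s)=n^{1/2}\{(F_n-F)(x+hs)-(F_n-F)(x)\},\qquad 0\le s\le1.\tag{1.2}$$

Fix $0<a'<a<b<b'$, with $b'$ below the upper endpoints of $F$ and $G$, so that $H(b')<1$. Let $\Psi$ be continuous and positive on $[a',b']$, let $\Psi_n$ be an estimator of $\Psi$, and let $h_n>0$ be constants. Write $\log_+u=\log(u\vee e)$ and $\log_2u=\log_+\log_+u$. The hypotheses below keep the labels of Deheuvels and Einmahl (2000), cited from now on as DE.

- **(F1)** $F(0)=G(0)=0$.
- **(F2)** On $[a',b']$, $F$ and $G$ are continuous, and $f=F'$ exists and is continuous and positive.
- **(H1)** (i) $h_n\to0$; (ii) $h_n\downarrow$; (iii) $nh_n\uparrow$.
- **(H3)** $nh_n/\log n\to\infty$ and $\log(1/h_n)/\log_2n\to c=\infty$ (standard increments).
- **(H4)** $\log(1/h_n)/\log_2n\to c\in[0,\infty)$ (large increments).
- **(C1)** $\sup_{[a,b]}|\Psi_n/\Psi-1|\to0$ in probability.
- **(C2)** $\sup_{[a,b]}|\Psi_n/\Psi-1|\to0$ almost surely.

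Put

$$\sigma^2=\frac f{1-G},\qquad M=\sup_{[a,b]}\Psi,\qquad L_n=\log_+(1/h_n)+\log_2n,\qquad\theta=\frac c{c+1},$$

with $\theta=1$ under (H3).

The increments (1.2) govern the random error of kernel density estimators. Let $K$ be of bounded variation and vanish outside $(-T/2,T/2)$, where $0<T<\infty$. Define

$$f_n(x)=\frac1{h_n}\int K\Big(\frac{t-x}{h_n}\Big)dF_n(t),$$

and let $\widehat{\mathbb E}f_n(x)$ be the same expression with $F$ in place of $F_n$. Set

$$U_n^\pm=\Big(\frac{nh_n}{2L_n}\Big)^{1/2}\sup_{a\le x\le b}\pm\big(f_n(x)-\widehat{\mathbb E}f_n(x)\big)\frac{\Psi_n(x)^{1/2}}{\sigma(x)}.$$

**THEOREM 1.1** (DE, Theorem 1.1). *Assume (F1), (F2), (H1)(i), (C1), and either (H3) or (H4). Then $U_n^\pm\to(\theta M\int K^2)^{1/2}$ in probability. If (H1)(ii), (iii) and (C2) also hold, then almost surely*

$$\limsup_{n\to\infty}U_n^\pm=\Big(M\int K^2\Big)^{1/2},\qquad\liminf_{n\to\infty}U_n^\pm=\Big(\theta M\int K^2\Big)^{1/2}.$$

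For standard increments, laws of this kind go back to Stute (1982b) for complete data and to Diehl and Stute (1988) for censored data.

Theorem 1.1 follows from a functional law, which is the main theorem of DE. Give the bounded functions on $[0,1]$ the sup-norm $\|\cdot\|$. Let $d(l,A)=\inf_{g\in A}\|l-g\|$, and let $\mathcal D$ be the corresponding Hausdorff distance. For $\eta\ge0$, let $\mathcal S_\eta$ be the compact set of absolutely continuous functions $l$ with $l(0)=0$ and $\int_0^1\dot l^2\le\eta$. Consider the random sets

$$\mathcal K_n^\pm=\Big\{\pm\frac{\Psi_n(x)^{1/2}}{\sigma(x)}\,\frac{\xi_n(h_n,x;\cdot)}{(2h_nL_n)^{1/2}}:\ a\le x\le b\Big\}.\tag{1.3}$$

The *limit set* of $\mathcal K_n^\pm$ consists of all limits of sequences $l_{n_j}\in\mathcal K_{n_j}^\pm$ with $n_j\uparrow\infty$. The set that $\mathcal K_n^\pm$ *minimally covers* consists of all limits of full sequences $l_n\in\mathcal K_n^\pm$.

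**THEOREM 1.2** (DE, Theorem 1.2). *Assume (F1), (F2), (H1)(i), (C1), and either (H3) or (H4). Then*

$$\mathcal D(\mathcal K_n^\pm,\mathcal S_{M\theta})\to0\quad\text{in probability}.\tag{1.4}$$

*If (H1)(ii), (iii) and (C2) also hold, then almost surely*

$$\sup_{g\in\mathcal K_n^\pm}d(g,\mathcal S_M)\to0,\qquad\sup_{l\in\mathcal S_{M\theta}}d(l,\mathcal K_n^\pm)\to0,\qquad\liminf_{n\to\infty}d(l,\mathcal K_n^\pm)=0\ \ \text{for all } l\in\mathcal S_M,\tag{1.5}$$

*and $\mathcal K_n^\pm$ has limit set $\mathcal S_M$ and minimally covers $\mathcal S_{M\theta}$. In particular, under these additional assumptions and (H3), $\mathcal D(\mathcal K_n^\pm,\mathcal S_M)\to0$ almost surely.*

**REMARK 1.1.** DE reduce Theorem 1.2 to the uniform empirical process. They then quote the oscillation laws of Stute (1982a) and Mason, Shorack and Wellner (1983), and two functional laws: that of Deheuvels and Mason (1992) for (H3), and that of Deheuvels (1992) for (H4). The proof of Deheuvels and Mason rests in turn on the approximation of Komlós, Major and Tusnády (1975) and on large deviations for the Wiener process.

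Mason (2004) avoids strong approximation for uncensored data under (H3), in a more general multivariate setting. He uses instead Talagrand's inequality, entropy bounds, Zaitsev's Gaussian approximation and a functional large deviation theorem of Arcones. Versions that are uniform in the bandwidth are due to Varron (2008) and Deheuvels and Ouadah (2013). None of these results is used below.

**REMARK 1.2.** The present proof is short for two reasons.

(i) The whole sequence of samples is placed in one Poisson process, with the censoring weights left inside it. Passing from $F_n$ to this process then costs only a factor $1+o(1)$ and a negligible drift. No quantile transformation or de-Poissonization inequality is needed.

(ii) One discretization, in sample size and location together, reduces every assertion of the theorem to two estimates for a random vector in $\mathbb R^m$. It treats (H3) and (H4) at once, and it also supplies the independence needed for the limit set.

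The individual devices are classical. Poissonization goes back to Kac (1949), and polygonal approximation in functional laws to Strassen (1964). The scheme of combining deviation estimates with Poisson independence over disjoint windows is that of Deheuvels and Mason (1992) and Mason (2004). The weighted representation (2.2) is also the starting point of DE. Other sources are named where they are used.

Section 2 contains the proofs. The laws of DE for $h_n=O(n^{-1}\log n)$ are separate results and are not considered here.

## 2. Proofs

### 2.1. Preliminary results and notation

We assume (F1), (F2), (H1)(i), and (H3) or (H4) throughout. The bandwidth conditions enter through $h_n\to0$ and the following consequences, valid for large $n$:

$$\frac{nh_n}{L_n}\to\infty,\qquad\frac1{h_n}=e^{(\theta+o(1))L_n},\qquad e^{L_n}=\frac{\log n}{h_n}.\tag{2.1}$$

For the first relation, note that $L_n\le2\log n$ eventually under (H3), while $h_n=(\log n)^{-c+o(1)}$ under (H4).

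Put $r_n=(2nh_nL_n)^{1/2}$ and $\gamma_n=(n^{-1}\log_2n)^{1/2}$. For an interval $J$, $F(J)$ denotes its $dF$-measure, and similarly for $F_n$. Events involving $\mathcal K_n^\pm$ may be read in outer probability. We quote two textbook facts.

**FACT 2.1** [Chung (1949); Hartman and Wintner (1941)]. Almost surely, the empirical distribution function of $n$ i.i.d. real variables is uniformly within $O(\gamma_n)$ of the true one. If the variance is finite, the sample mean is almost surely within $O(\gamma_n)$ of the expectation.

**FACT 2.2** [marking theorem and Campbell's formula; Kingman (1993)]. Attach independent marks with law $\nu$ to the points of a unit rate Poisson process on $(0,\infty)$. The marked points form a Poisson process with intensity $\mu=dt\otimes\nu$. If $\varphi$ is bounded, measurable and zero off a set of finite $\mu$-measure, the sum $\Sigma$ of $\varphi$ over these points satisfies $\log\mathbb Ee^{\Sigma}=\int(e^\varphi-1)\,d\mu$.

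Let $H^{(1)}(x)=\mathbb P(Z_1\le x,\ \delta_1=1)$, and let $H_n$ and $H_n^{(1)}$ be the empirical versions of $H$ and $H^{(1)}$. On $[0,b']$, as soon as $H_n(b')<1$,

$$dF=w\,dH^{(1)},\qquad dF_n=w_n\,dH_n^{(1)},\tag{2.2}$$

where

$$w(u)=\frac{1-F(u-)}{1-H(u-)}=\frac1{1-G(u-)},\qquad w_n(u)=\frac{1-F_n(u-)}{1-H_n(u-)}.$$

The first identity in (2.2) holds because $dH^{(1)}(u)=(1-G(u-))\,dF(u)$. The second is obtained by computing the jumps of (1.1). The function $w_n$ is nondecreasing, since $1/w_n(u)$ is the product of the factors $1-1/(n-i+1)$ over the censored $Z_{i,n}<u$.

The rate in the next lemma is that of Földes and Rejtő (1981). We include a proof because $F$ and $G$ may have atoms below $a'$.

**LEMMA 2.1.** *Almost surely, $\sup_{[0,b']}|w_n-w|=O(\gamma_n)$.*

**PROOF.** By Fact 2.1, $H_n-H$ and $H_n^{(1)}-H^{(1)}$ are $O(\gamma_n)$ uniformly on $[0,b']$. For the second, move the censored $Z_i$ to $b'+1$. With $D_n=F_n-F$, it follows that uniformly on $[0,b']$,

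$$w_n(u)-w(u)=-\frac{D_n(u-)}{1-H(u-)}+O(\gamma_n).\tag{2.3}$$

By (2.2),

$$D_n(x)=\int_{(0,x]}w_n\,d(H_n^{(1)}-H^{(1)})+\int_{(0,x]}(w_n-w)\,dH^{(1)}.$$

The first integral is $O(\gamma_n)$ by partial summation, as $w_n$ is monotone and eventually uniformly bounded. Hence

$$|D_n(x)|\le O(\gamma_n)+\int_{(0,x]}|D_n(u-)|\,d\Lambda(u),\qquad d\Lambda(u)=\frac{dH^{(1)}(u)}{1-H(u-)},$$

where $\Lambda(b')<\infty$. Iterating this inequality (Gronwall's lemma) gives $\sup_{[0,b']}|D_n|\le O(\gamma_n)e^{\Lambda(b')}$. Insert this in (2.3). □

Enlarge the probability space to carry the arrival times $\tau_1<\tau_2<\cdots$ of a unit rate Poisson process independent of the data. By Fact 2.2, the points $(\tau_i,Z_i)$ with $\delta_i=1$ form a Poisson process with intensity $dt\,dH^{(1)}(u)$. A *rectangle* will mean a set $R=(t_0,t_1]\times J$ with $t_0\ge0$ and $J=(u_0,u_1]\subseteq(a,b']$. Its area is denoted by $|R|$. Define

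$$V(R)=\sum_{i:\,(\tau_i,Z_i)\in R}\delta_i\,w(Z_i)-(t_1-t_0)F(J).$$

The set function $V$ is additive and centered, and its values on disjoint rectangles are independent. On $(a,b']$, $w$ is bounded and $w^2\,dH^{(1)}=\sigma^2(u)\,du$. Campbell's formula therefore gives, uniformly in $R$ as $\lambda\to0$,

$$\log\mathbb Ee^{\lambda V(R)}=\iint_R(e^{\lambda w}-1-\lambda w)\,dt\,dH^{(1)}=(1+O(\lambda))\frac{\lambda^2}2\iint_R\sigma^2(u)\,dt\,du.\tag{2.4}$$

**LEMMA 2.2.** *Almost surely, uniformly over intervals $J=(u_0,u_1]\subseteq(a,b']$ of length at most $h_n$,*

$$n\{F_n(J)-F(J)\}=(1+o(1))\,V((0,\tau_n]\times J)+o(r_n).$$

**PROOF.** Since $w\ge1$, Lemma 2.1 gives $w_n/w=1+O(\gamma_n)$. The terms of the following sum are nonnegative, so

$$nF_n(J)=\sum_{i\le n:\,Z_i\in J}\delta_iw_n(Z_i)=(1+O(\gamma_n))\{V((0,\tau_n]\times J)+\tau_nF(J)\}.$$

Now $\tau_n=n(1+O(\gamma_n))$ by Fact 2.1, and $F(J)=O(h_n)$. After $nF(J)$ is subtracted, the remaining drift is $O(nh_n\gamma_n)=O(h_n^{1/2}r_n)=o(r_n)$. □

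Let $\omega(R)$ be the supremum of $|V(R')|$ over all rectangles $R'\subseteq R$. We bound it by Cairoli's (1970) device of applying Doob's inequality twice.

**LEMMA 2.3.** *There are constants $\lambda_0,C_0>0$ such that, for every rectangle $R$, $z>0$ and $0<\lambda\le\lambda_0$,*

$$\mathbb P(\omega(R)>4z)\le32\exp(-\lambda z+C_0\lambda^2|R|).$$

**PROOF.** For $(t,u)$ in the closure of $R$, let $\Phi(t,u)=\exp\{\frac\lambda2V((t_0,t]\times(u_0,u])\}$. For each $u$, this is a submartingale in $t$ for the time filtration of the marked process. Hence so is $\sup_u\Phi(t,u)$. Also, $\Phi(t_1,u)$ is a submartingale in $u$. Doob's $L^2$ inequality and (2.4) give

$$\mathbb E\sup_{t,u}\Phi(t,u)^2\le4\,\mathbb E\sup_u\Phi(t_1,u)^2\le16\,\mathbb Ee^{\lambda V(R)}\le16\,e^{C_0\lambda^2|R|}.$$

The same holds with $-\lambda$ in place of $\lambda$. Each $V(R')$ is a signed sum of four values $V((t_0,t]\times(u_0,u])$, so Markov's inequality finishes the proof. □

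### 2.2. Discretization

Fix an integer $m\ge2$ and put $\varepsilon=m^{-1/2}$. Asymptotic notation refers to $n\to\infty$ with $m$ fixed. We abbreviate $h_n,L_n,r_n$ to $h,L,r$. Since $\mathcal S_\eta=-\mathcal S_\eta$, it is enough to treat $\mathcal K_n=\mathcal K_n^+$.

For $y\in\mathbb R^m$, with Euclidean norm $|y|$, let $\pi y$ be the polygon on $[0,1]$ that takes the value $\varepsilon(y_1+\dots+y_i)$ at $i/m$, $0\le i\le m$. Then $\pi y\in\mathcal S_{|y|^2}$ and $\|\pi y\|\le|y|$. Interpolating at the points $i/m$ and using the Cauchy–Schwarz inequality, we see that

$$\text{every }l\in\mathcal S_1\text{ with }\textstyle\int\dot l^2\le\eta\text{ satisfies }\|l-\pi y\|\le\varepsilon\text{ for some }y\text{ with }|y|^2\le\eta.\tag{2.5}$$

Let $x_j=a+jh/m$ for $j\ge0$, and let $\Delta_n=(n/m,\ n+n/m]$, a time interval of length $n$. For the $O(1/h)$ indices $j$ with $x_j\le b$, define

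$$W_{n,j}=\frac1{\varepsilon\,\sigma(x_j)\,r}\Big(V\big(\Delta_n\times(x_{j+i-1},x_{j+i}]\big)\Big)_{1\le i\le m}\in\mathbb R^m,$$

and set

$$\mathcal A_n=\{\Psi(x_j)^{1/2}\,\pi W_{n,j}:\ x_j\le b\}.$$

The next lemma is the Gaussian case of the theorem of Gärtner (1977) and Ellis (1984), proved by Cramér's (1938) change of measure.

**LEMMA 2.4.** *For fixed $\rho>0$ and $y\in\mathbb R^m$, uniformly in $j$,*

$$\mathbb P(|W_{n,j}|\ge\rho)\le e^{-(\rho^2+o(1))L},\qquad\mathbb P(|W_{n,j}-y|<\rho)\ge e^{-(|y|^2+o(1))L}.$$

**PROOF.** Let $W=W_{n,j}$, where $j=j_n$ is arbitrary. The coordinates of $W$ are independent, $L/r\to0$ by (2.1), and $\sigma$ is uniformly continuous. So (2.4) yields, for each fixed $\lambda\in\mathbb R^m$,

$$\log\mathbb Ee^{2L\lambda\cdot W}=(|\lambda|^2+o(1))L.\tag{2.6}$$

By Markov's inequality, $\mathbb P(\lambda\cdot W>|\lambda|^2)\le e^{-(|\lambda|^2+o(1))L}$. For $0<\rho'<\rho$, finitely many half-spaces $\{z:\lambda\cdot z>|\lambda|^2\}$ with $|\lambda|=\rho'$ cover $\{|z|\ge\rho\}$. Letting $\rho'\uparrow\rho$ proves the first bound.

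Next, let $\mathbb Q$ have $\mathbb P$-density proportional to $e^{2Ly\cdot W}$. Because $|\lambda+y|^2-|y|^2-2\lambda\cdot y=|\lambda|^2$, the vector $W-y$ satisfies (2.6) under $\mathbb Q$. The first bound then shows that $\mathbb Q(|W-y|<\rho')\to1$ for every $\rho'>0$. For $0<\rho'<\rho$,

$$\mathbb P(|W-y|<\rho)\ge\mathbb Q(|W-y|<\rho')\,e^{-2L(|y|^2+\rho'|y|)}\,\mathbb Ee^{2Ly\cdot W}=e^{-(|y|^2+2\rho'|y|+o(1))L}.$$

Let $\rho'\downarrow0$. □

Define $n_1=1$ and $n_{k+1}=\lceil(1+1/m)n_k\rceil$. Then $\log n_k$ is of exact order $k$.

**LEMMA 2.5.** *There is a constant $C$, not depending on $m$, with the following properties.*

(i) *Under (C1), $\mathbb P(\mathcal D(\mathcal K_n,\mathcal A_n)\le C\varepsilon)\to1$.*

(ii) *Under (H1) and (C2), almost surely for all large $k$, $\mathcal D(\mathcal K_N,\mathcal A_{n_k})\le C\varepsilon$ whenever $n_k\le N<n_{k+1}$.*

**PROOF.** Let $\Omega_n$ be the maximum of $\omega(R)$ over the rectangles

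$$(0,2n]\times(x_j,x_{j+1}],\qquad(0,\tfrac nm]\times(x_j,x_{j+m}],\qquad(n-\tfrac nm,\,n+\tfrac{2n}m]\times(x_j,x_{j+m}],\tag{2.7}$$

with $x_j\le b+h$. There are $O(1/h)$ of them, each of area at most $3\varepsilon^2nh$. Apply Lemma 2.3 with $\lambda=2L/(\varepsilon r)\to0$ and $z=(1+3C_0)\varepsilon r$. With $C_1=4+12C_0$, this gives

$$\mathbb P(\Omega_n>C_1\varepsilon r)=O(h^{-1}e^{-2L})=O((\log n)^{-2}).$$

Thus $\Omega_n\le C_1\varepsilon r$ with probability tending to 1, and almost surely for all large $n$ in $\{n_k\}$.

In case (i), take $N=n$. In case (ii), take $n=n_k\le N<n_{k+1}$. Then $N<(1+1/m)n$, and (H1) gives $1\le Nh_N/(nh)\le1+1/m$ and $L\le L_N\le L+2$ for large $n$. In both cases, almost surely for large $n$,

$$(1-\tfrac1m)h\le h_N\le h,\qquad1\le\frac{r_N}r\le1+\tfrac1m,\qquad n-\tfrac nm<\tau_N\le n+\tfrac{2n}m.\tag{2.8}$$

Given $x\in[a,b]$, choose $j$ with $x_j\le x<x_{j+1}$. We compare

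$$v(s)=V((0,\tau_N]\times(x,x+h_Ns])\qquad\text{with}\qquad p=\sigma(x_j)\,r\,\pi W_{n,j}.$$

The function $p$ is the polygon with $p(i/m)=V(\Delta_n\times(x_j,x_{j+i}])$. Pass from $v$ to $p$ in three moves.

1. Replace $(x,x+h_Ns]$ by $(x_j,x_j+hs]$. The left endpoint moves within one grid cell, and by (2.8) the right endpoint moves by at most $h/m$. By the first family in (2.7), the error is at most $3\Omega_n$.
2. Interpolate linearly between the points $s=i/m$. By the same family, the error is at most $\Omega_n$.
3. Replace $(0,\tau_N]$ by $\Delta_n$. By (2.8) and the other two families, the error is at most $2\Omega_n$.

Hence $\|v-p\|\le6\Omega_n$. The first family also gives $\|p\|\le m\Omega_n$.

By Lemma 2.2, the element of $\mathcal K_N$ indexed by $x$ equals, uniformly in $x$ and $s$,

$$\frac{\Psi(x_j)^{1/2}}{\sigma(x_j)\,r}\,\chi(s)\,v(s)+o(1),\qquad\chi(s)=(1+o(1))\Big(\frac{\Psi_N(x)}{\Psi(x_j)}\Big)^{1/2}\frac{\sigma(x_j)}{\sigma(x)}\,\frac r{r_N}.$$

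By (2.8) and the uniform continuity of $\Psi$ and $\sigma$, we have $\|\chi-1\|\le2/m$ for all $x$. This holds with probability tending to 1 under (C1), and almost surely for large $n$ under (C2). In that event,

$$\|\chi v-p\|\le2\|v-p\|+\frac2m\|p\|\le14\,\Omega_n\le14\,C_1\varepsilon r.$$

So the element indexed by $x$ lies within $C\varepsilon$ of $\Psi(x_j)^{1/2}\pi W_{n,j}$, where $C=1+14C_1M^{1/2}/\min_{[a,b]}\sigma$. Every index $j$ with $x_j\le b$ arises in this way, from $x=x_j$. This proves both assertions. □

### 2.3. Proofs of Theorems 1.2 and 1.1

**PROOF OF THEOREM 1.2.** We first describe $\mathcal A_n$ for fixed $m$.

*Step 1: outer bounds.* Let $\eta\in\{\theta,1\}$. By Lemma 2.4,

$$\mathbb P\Big(\max_j|W_{n,j}|\ge\eta^{1/2}+\varepsilon\Big)\le O(h^{-1})\,e^{-(\eta+\varepsilon^2+o(1))L}.$$

By (2.1), this tends to 0 when $\eta=\theta$. When $\eta=1$, it is eventually at most $(\log n)^{-1-\varepsilon^2/2}$, which is summable along $\{n_k\}$. Outside this event, each $W_{n,j}$ is within $\varepsilon$ of the ball $\{|y|^2\le\eta\}$, so that

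$$\sup_{g\in\mathcal A_n}d(g,\mathcal S_{M\eta})\le M^{1/2}\varepsilon.\tag{2.9}$$

Thus (2.9) holds for $\eta=\theta$ with probability tending to 1. It holds for $\eta=1$ almost surely for all large $n$ in $\{n_k\}$.

*Step 2: inner bound.* Choose an interval $I\subseteq[a,b]$ of length $2\kappa>0$ on which $\Psi^{1/2}\ge(1-\varepsilon)M^{1/2}$. Consider the indices $j$ that are multiples of $m$ and have $x_j\in I$. For large $n$ there are at least $\kappa/h$ of them. The corresponding $W_{n,j}$ are independent, because their windows $(x_j,x_j+h]$ are disjoint. Let $E_n(y)$ be the event that $|W_{n,j}-y|<\varepsilon$ for at least one such $j$. By Lemma 2.4,

$$\mathbb P(E_n(y)^c)\le\exp\big\{-\kappa h^{-1}e^{-(|y|^2+o(1))L}\big\}.\tag{2.10}$$

If $|y|\le1$ and $E_n(y)$ occurs, then $d(M^{1/2}\pi y,\mathcal A_n)\le2M^{1/2}\varepsilon$.

For $\eta\in\{\theta,1\}$, choose a finite $\varepsilon$-net $\mathcal N_\eta$ of the ball $\{|y|^2\le\eta\}$, contained in $\{|y|^2<\eta\}\cup\{0\}$. Applying (2.5) to $M^{-1/2}l$, we find that for each $l\in\mathcal S_{M\eta}$ there is a $y\in\mathcal N_\eta$ such that

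$$d(l,\mathcal A_n)\le4M^{1/2}\varepsilon\quad\text{on }E_n(y).\tag{2.11}$$

Let $y\in\mathcal N_\theta$. If $|y|^2<\theta$, then (2.10) and (2.1) give

$$\mathbb P(E_n(y)^c)\le\exp\{-e^{(\theta-|y|^2+o(1))L}\}.$$

If $y=0$, the first bound of Lemma 2.4 gives

$$\mathbb P(E_n(0)^c)\le\exp\{-(\varepsilon^2+o(1))L\kappa/h\}.$$

In either case the probability is eventually at most $e^{-2L}\le(\log n)^{-2}$. Since $\mathcal N_\theta$ is finite, (2.11) shows that

$$\sup_{l\in\mathcal S_{M\theta}}d(l,\mathcal A_n)\le4M^{1/2}\varepsilon\tag{2.12}$$

with probability tending to 1, and almost surely for all large $n$ in $\{n_k\}$.

*Step 3: recurrence.* Let $y\in\mathcal N_1$, so that $|y|<1$. By (2.10) and (2.1), for large $n$,

$$\mathbb P(E_n(y))\ge1-\exp(-h^{-1}e^{-L})=1-e^{-1/\log n}\ge\frac1{2\log n}.$$

The event $E_n(y)$ depends only on the Poisson points with time coordinate in $\Delta_n$. With $q=m^2$, we have $n_{k+q}\ge(1+1/m)^qn_k\ge(m+1)n_k$. So the intervals $\Delta_{n_{qk}}$, $k\ge1$, are disjoint, and the events $E_{n_{qk}}(y)$ are independent. Their probabilities have infinite sum. By the second Borel–Cantelli lemma, applied to each $y\in\mathcal N_1$, and by (2.11), almost surely

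$$\liminf_{k\to\infty}d(l,\mathcal A_{n_k})\le4M^{1/2}\varepsilon\quad\text{for all }l\in\mathcal S_M.\tag{2.13}$$

*Step 4: conclusion.* Put $C'=C+4M^{1/2}$, which does not depend on $m$. Lemma 2.5(i), (2.9) with $\eta=\theta$, and (2.12) give

$$\mathbb P(\mathcal D(\mathcal K_n,\mathcal S_{M\theta})\le C'\varepsilon)\to1.$$

As $m$ is arbitrary, (1.4) follows.

Now assume (H1) and (C2). Combine Lemma 2.5(ii) with (2.9) for $\eta=1$, with (2.12) and with (2.13). Almost surely, the upper limits of the first two quantities in (1.5), and the lower limit in the third for every $l\in\mathcal S_M$, are at most $C'\varepsilon$. Letting $m\to\infty$ proves (1.5).

The first and third relations in (1.5) identify the limit set as $\mathcal S_M$. The second shows that each $l\in\mathcal S_{M\theta}$ is the limit of a full sequence $l_n\in\mathcal K_n$. Conversely, (1.4) holds almost surely along some deterministic subsequence, so the limit of any convergent full sequence lies in $\mathcal S_{M\theta}$. Hence $\mathcal K_n$ minimally covers $\mathcal S_{M\theta}$. Finally, under (H3) we have $\theta=1$, and the first two relations in (1.5) say that $\mathcal D(\mathcal K_n,\mathcal S_M)\to0$. □

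**PROOF OF THEOREM 1.1.** For right-continuous $l$ of bounded variation with $l(0)=0$, let

$$\Gamma(l)=T^{1/2}\int_0^1K(Ts-T/2)\,dl(s).$$

By partial summation, this linear functional is bounded for the sup-norm. By the Cauchy–Schwarz inequality, $\sup_{\mathcal S_\eta}\Gamma=(\eta\int K^2)^{1/2}$. Consequently, Theorem 1.2 implies that $\sup_{\mathcal K_n^\pm}\Gamma$ has the limits claimed for $U_n^\pm$. Here the almost sure upper bound on the lower limit comes from (1.4) along a subsequence.

The bandwidths $h_n'=Th_n$ satisfy the same hypotheses as $h_n$, with the same $\theta$ and with $L_n'\sim L_n$. Setting $x'=x-h_n'/2$, we have

$$\Big(\frac{nh_n}{2L_n}\Big)^{1/2}\big(f_n(x)-\widehat{\mathbb E}f_n(x)\big)=\Gamma\Big(\frac{\xi_n(h_n',x';\cdot)}{(2h_n'L_n)^{1/2}}\Big).$$

Moreover, $\Psi_n(x)^{1/2}/\sigma(x)=(1+o(1))\Psi(x')^{1/2}/\sigma(x')$ uniformly in $x\in[a,b]$, in probability under (C1) and almost surely under (C2). For small $\beta>0$, the range of $x'$ eventually contains $[a,b-\beta]$ and is contained in $[a-\beta,b]$. Apply the preceding paragraph to these two intervals, with bandwidths $h_n'$ and $\Psi_n=\Psi$, and let $\beta\downarrow0$. □
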